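# BILEVEL AGENTIC REWARD SHAPING GUARANTEES SUCCESS ONLY UNDER THE LUCKIEST FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel Agentic Reward Shaping (BARS) trains a log-ratio reward to predict the outcomes of the policy that this reward induces. We ask what a small prediction loss says about the agent's success when tools return random feedback. We prove that the loss controls the failure probability under the *most favorable* feedback, and we find the optimal exponent. At zero loss this is the only constraint. When actions can be phrased in many ways, the behaviors attainable at vanishing loss are exactly the mixtures of deterministic policies that have some chance of success. As a result, a task-irrelevant session identifier can make every global minimizer answer wrongly almost always, although the reference policy is almost always right. Training can reach solutions of this kind. In a two-turn task, the full hypergradient flow of the cross-entropy takes the success rate from at least $1-\varepsilon$ to at most $\varepsilon$, while the direct-gradient flow converges to success rate one. Finally, scoring only the last turn's reward gives an objective whose optimization gap bounds the loss in success rate under arbitrary feedback, up to an explicit remainder.

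## 1 INTRODUCTION

Language agents are usually told only whether a whole interaction succeeded. PRIME (Cui et al., 2025) and iStar (Liu et al., 2026) turn this signal into dense rewards by fitting a log-likelihood ratio to observed outcomes. BARS (Anonymous, 2027) also differentiates through the policy that the reward induces. It reaches a stationary point of the resulting bilevel objective at rate $O(1/\sqrt K)$.

That objective is a prediction loss, and a correctly predicted failure costs no more than a correctly predicted success. Whether a good solution gives a good agent therefore depends on how the reward and the policy constrain each other. The model behind BARS allows random tool feedback, but its proofs leave the feedback out. We ask: **which agents can have a perfectly fitted shaping reward when feedback is random?**

The answer rests on a simple mechanism. Predicting a failure requires a very negative return, and the policy can always avoid such returns because the log-ratio is normalized. Under random feedback, however, the reward model can charge a large fee on the first turn and pay a much larger bonus after a lucky success. The policy accepts this bet. Successes and failures are then perfectly separated, however rare success is. Our contributions are the following.

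**1. A Sharp Best-Case Guarantee.** For every reward model, the loss bounds the failure probability under the most favorable feedback. The bound does not depend on the numbers of states and actions or on the reward range, and its exponent and constant are optimal (Theorem 1).

**2. The Zero-Loss Behaviors.** We characterize them exactly (Theorem 2), and show that irrelevant noise can ruin every global minimizer (Theorem 3).

**3. A Separation and a Repair.** The indirect term of the hypergradient can turn eventual success into almost certain failure (Theorem 4). A last-turn loss restores a guarantee on the true success rate (Theorem 5).

## 2 RELATED WORK

**Bilevel RL.** Hypergradient analyses include those of Chakraborty et al. (2024), Yang et al. (2024), Saxena et al. (2026) and Anonymous (2027). Their convergence theorems bound the gradient of the upper-level objective. We relate the value of that objective to task success, and show that even global optimality can be insufficient.

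**Log-Ratio Rewards.** The parameterization goes back to Rafailov et al. (2023) and was used for process rewards by Yuan et al. (2024). The closest technical work is Xiong et al. (2024). They decompose the return into a policy log-ratio, a constant and a feedback martingale, and note that the martingale biases multi-turn DPO. Our Lemma 1 is their identity with turn-dependent regularization. We determine how far a learned reward can exploit the martingale. Risk seeking is also known for non-causal maximum-entropy control (Levine, 2018). Our lower level is causal and risk neutral, and the optimism comes from the upper level.

**Performative Prediction.** A predictor that affects its own data may prefer predictable outcomes to good ones (Othman & Sandholm, 2010; Oesterheld et al., 2023; Boeken et al., 2025). The optimum of such a problem can also differ from the limit of retraining (Perdomo et al., 2020). A forecaster with unrestricted reports can attain zero loss by predicting and causing a sure failure. Theorem 1 rules this out for BARS, so our negative results need a different mechanism. A known remedy is to put the utility itself into the score (Oesterheld & Conitzer, 2020; Boeken et al., 2025), whereas Theorem 5 uses cross-entropy alone. Our inequalities resemble surrogate risk bounds (Bartlett et al., 2006), but they bound the frequency of a label instead of the frequency of misclassification.

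## 3 PRELIMINARIES

A task starts from a prompt $s_1=x\sim\mathcal D$ and lasts $T$ turns. At history $s_t$ the agent picks an action $a_t$. If $t<T$, it receives feedback $o_t\sim P(\cdot|s_t,a_t)$ and moves to $s_{t+1}=(s_t,a_t,o_t)$. The outcome is $S=r_{\rm succ}(s_T,a_T)\in\{0,1\}$. All sets are finite, action sets may depend on the history, and feedback of probability zero is discarded.

We write $p(\pi)=E_\pi[S]$ and $p^*=\max_\pi p(\pi)$. A *plan* is a deterministic policy. For a trajectory $y$, let

$$\rho(y)=\prod_{t<T}P(o_t|s_t,a_t),\qquad \rho=\min_y\rho(y).$$

Thus $\rho=1$ for deterministic feedback. Logarithms are natural unless marked otherwise, $\sigma$ is the sigmoid, and $\mathrm{sp}(z)=\log(1+e^z)$.

## 4 PROBLEM FORMULATION

### 4.1 The Bilevel Objective

Let $\mu$ be the reference policy and $q$ the reward model, both policies with full support. Anonymous (2027) denotes them by $\pi_{\rm ref}$ and $\pi_\theta$. For a discount $\gamma$ and a KL coefficient $\beta$, put

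$$f_t=\log\frac{q(a_t|s_t)}{\mu(a_t|s_t)},\qquad f=\sum_t f_t,\qquad c=\gamma^{T-1},\qquad \beta_t=\beta\gamma^{t-1}.$$

BARS adds $\gamma^{1-t}f_t$ to the outcome reward at turn $t$, so the discounted return is $z=cS+f$. It solves

$$\min_q\ L(q)=L_{\rm ce}(q)+\lambda L_{\rm dpo}(q)\quad\text{s.t.}\quad \pi_q=\arg\max_\pi E_\pi\Big[z-\sum_t\beta_t\log\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}\Big].\tag{1}$$

**The lower level.** Let $U(s_T,a_T)=cS$, and let $U(s_t,a_t)=E[V(s_{t+1})|s_t,a_t]$ for $t<T$. Backward induction gives the soft Bellman equations

$$V(s_t)=\beta_t\log E_{a_t\sim\mu}\,e^{(f_t+U(s_t,a_t))/\beta_t},\qquad \beta_t\log\frac{\pi_q(a_t|s_t)}{\mu(a_t|s_t)}=f_t+U(s_t,a_t)-V(s_t).\tag{2}$$

Taking $q=\mu$ gives the outcome-only policy $\pi_\mu$, which satisfies $p(\pi_\mu)\ge p(\mu)$.

**The upper level.** Here $L_{\rm ce}=E_{\pi_q}[\ell(S,z)]$, where $\ell(1,z)=\mathrm{sp}(-z)$ and $\ell(0,z)=\mathrm{sp}(z)$. The term $L_{\rm dpo}$ is the expected average of $\mathrm{sp}(z^--z^+)$ over the success–failure pairs among $m$ rollouts for a prompt. An empty average is zero. Since $\mathrm{sp}(z^--z^+)\le \mathrm{sp}(z^-)+\mathrm{sp}(-z^+)$, for every $\lambda\ge0$ we have

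$$L_{\rm ce}\le L\le(1+\lambda m)L_{\rm ce}.\tag{3}$$

### 4.2 Best-Case Failure and Phrasing

A *feedback rule* $\tau$ selects one possible feedback for each pair $(s_t,a_t)$. The *best-case failure probability* of $\pi$ is

$$h(\pi)=E_{x\sim\mathcal D}\ \min_\tau\ P^{\pi,\tau}(S=0\mid x).$$

We always have $p(\pi)\ge\rho(1-h(\pi))$. For deterministic feedback, $h(\pi)=1-p(\pi)$.

A language model can phrase one action in many ways. We model this by a *padding*, which appends $b(s,a)\ge0$ bits to action $a$ at the unpadded history $s$. The reference policy draws these bits uniformly. The feedback, the outcome and the reference policy's later choices all ignore them, while the reward model and the agent may read them. Padding changes none of $\rho$, $p^*$, $p(\mu)$ and $p(\pi_\mu)$. The *behavior* of a policy is the law of its trajectory with the bits deleted.

## 5 SUCCESS GUARANTEE AND ITS LIMITS

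**Assumption 1.** *$T\ge2$, $0<\gamma\le1$ and $0<\beta<1$.*

This assumption is in force throughout, and it covers the parameter values used by Anonymous (2027). All proofs are in Appendix A. Define

$$\kappa=\min\{\beta\gamma^{T-1},\,1-\beta\}\in(0,\tfrac12],\qquad \alpha=\frac{1+\kappa}{1+\beta}\in(\tfrac12,1].$$

**Lemma 1** (cf. Xiong et al., 2024)**.** *Along every trajectory,*

$$z=V(x)+\sum_t\beta_t\log\frac{\pi_q(a_t|s_t)}{\mu(a_t|s_t)}+\sum_{t<T}\big[V(s_{t+1})-U(s_t,a_t)\big].$$

We call the last sum the *luck* of the trajectory. It has mean zero under every policy. The next lemma shows that a small loss forces a large value.

**Lemma 2.** *Fix a prompt $x$, and let $L_j=E_{\pi_q}[\ell(S,z)\mathbf 1\{S=j\}\mid x]/\log2$. Then $V(x)\ge0$ and $e^{-V(x)}\le(L_0+3L_1)^\kappa$.*

**Theorem 1.** *For every task and every reward model,*

$$h(\pi_q)\le\Big(\frac{L_{\rm ce}(q)}{\rho\log2}\Big)^{\alpha}.\tag{4}$$

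*The leading constant $1$ cannot be lowered. The exponent cannot be raised for any $(\beta,\gamma,T)$, even with a larger constant and deterministic feedback.*

For $\beta=0.005$, $\gamma=0.999$ and $T=4$, we have $\alpha>0.9999$. With deterministic feedback, the failure rate is then essentially at most the cross-entropy in bits. With random feedback, vanishing loss guarantees only a success rate of $\rho$. The fee-and-bonus construction shows that this gap is real.

**Lemma 3.** *Fix a single-prompt task, plans $d_1,\dots,d_k$ with $p(d_i)>0$, and positive weights $w_i$ summing to one. Consider a padding that gives*

- *at least $\lceil\log_2(k+1)\rceil$ bits to every first action, and*
- *at least $n$ bits to the last action of every successful trajectory of every $d_i$.*

*For all large $n$, some $q$ has $L(q)\le Ce^{-\chi n}$ and induces a behavior within $Ce^{-\chi n}$, in total variation, of the $w$-mixture of the plans. The constants $C,\chi>0$ do not depend on $n$ or on the padding.*

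For a single-prompt task $M$, let $M_n$ pad every action with $n$ bits. Call a law $\nu$ on trajectories of $M$ a *zero-loss behavior* if there are reward models $q_n$ on $M_n$ such that $L(q_n)\to0$ and the behavior of $\pi_{q_n}$ tends to $\nu$.

**Theorem 2.** *The zero-loss behaviors are exactly the mixtures of plans $d$ with $p(d)>0$.*

In the limit, the objective excludes the plans that can never succeed and assigns zero loss to all others. Good plans are among these. However, the way the reference policy phrases its actions can break the tie against them.

**Theorem 3.** *Fix a single-prompt task with a failing action at every last-turn history, and any successful trajectory $y^*$. Pad the first actions with one bit, the last action of $y^*$ with $n$ bits, and nothing else. There are constants $C,\chi>0$ such that, for all large $n$ and every $q$,*

$$p(\pi_q)\le\rho(y^*)+C\big(L(q)-\inf L+e^{-\chi n}\big).$$

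**Example (an irrelevant identifier).** On turn one the agent calls a tool, which returns a uniform identifier in $\{1,\dots,N\}$. On turn two it answers an unrelated question. For every identifier, the reference policy is right with probability $1-\varepsilon$. The tool call has two phrasings, and after identifier 1 the right answer has $2^n$ phrasings.

As $n\to\infty$ and the optimization gap tends to zero, Theorems 1 and 3 show that the success rate tends to exactly $1/N$. The optimal reward makes the agent answer wrongly after every other identifier. Outcome-only RL succeeds with probability at least $1-\varepsilon$ on the same task.

**Remark (size of the rewards).** If $z\le R$ on all trajectories and $p=p(\pi_q)<1$, then

$$L_{\rm ce}\ge(1-p)\,\mathrm{sp}\big(-pR/(1-p)\big).\tag{5}$$

For a single plan with success rate $p\le1/2$, the construction of Lemma 3 attains $L=O\big(\exp(-\frac{1-\beta_T}{1+\beta}pR)\big)$. Hence, as $L\to0$, returns of order $p^{-1}\log(1/L)$ are necessary and sufficient.

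## 6 TRAINING DYNAMICS AND A REPAIR

### 6.1 Full and Direct Gradients

For a parameterized model $q_\theta$, the *full flow* is $\dot\theta=-\nabla_\theta L_{\rm ce}(q_\theta)$. The *direct flow* is $\dot\theta=-E_{\pi_{q_\theta}}[\nabla_\theta\ell(S,z)]$. It omits the derivative of the trajectory law, as PRIME does.

**Theorem 4.** *Let $\beta\le1/5$, $\gamma\ge0.9$ and $0<\varepsilon\le1/2$. There are a two-turn task with $p(\mu)\ge1-\varepsilon$ and a one-parameter log-linear model with $q_0=\mu$ such that, starting from $\theta=0$:*

1. *along the full flow, the success rate is at most $\varepsilon$ at all sufficiently large times;*
2. *along the direct flow, the success rate tends to $1$.*

Both flows enter a region in which the agent gambles. The direct flow passes through it. The full flow stays, because leaving would raise the prediction loss.

### 6.2 Scoring the Last Turn

The construction works because a fee charged before the feedback counts as a prediction of what happens after it. We remove this possibility by scoring only the discounted last-turn reward:

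$$L_{\rm last}(q)=E_{\pi_q}\big[\ell(S,\,cS+f_T)\big].$$

The lower level is unchanged. Earlier rewards now affect the loss only through the induced policy.

**Theorem 5.** *Suppose $\beta_T\le1/2$. For every task and every $q$, we have $1-p(\pi_q)\le L_{\rm last}(q)/\log2$.*

*Suppose also that every last-turn history with a successful action has one of reference probability at most $\delta$. Then, with the infimum over all reward models,*

$$p^*-p(\pi_q)\le\frac{L_{\rm last}(q)-\inf L_{\rm last}+\delta}{\log2}.$$

On $M_n$ we may take $\delta=2^{-n}$. On the tasks of Theorem 2, near-minimizers of $L_{\rm last}$ are therefore near-optimal agents, even when sure success is impossible. This conclusion uses the exact constant in (4).

## 7 CONCLUSION

A small BARS loss certifies that the agent succeeds when the feedback goes its way. At vanishing loss and with free phrasing, it certifies nothing further. The two notions of success coincide for deterministic tools, but random feedback can separate them even when it is irrelevant to the task. Global minimizers and the full hypergradient flow can both exploit the difference. Applying the cross-entropy to the last turn alone gives a guarantee under the true feedback.

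## A PROOFS

We write $\pi=\pi_q$. Two constructions use reward models with zero entries. The following claim lets us replace them by full-support models with arbitrarily small error, after which (3) applies.

**Claim 1.** *For a fixed task, $\pi_q$, $L_{\rm ce}$ and $L_{\rm last}$ extend continuously to all policies $q$. Trajectories with $q$-probability zero contribute nothing.*

*Proof.* The numbers $e^{f_t/\beta_t}=(q/\mu)^{1/\beta_t}$ are continuous in $q$, and they are not all zero at any history. By backward induction, $V$ and $\pi$ are continuous on the compact set of policies, and $\pi(a|s_t)\le Cq(a|s_t)^{1/\beta_t}$. The loss of a trajectory is at most $C+\sum_t|\log q(a_t|s_t)|$. Its contribution therefore vanishes when any of these entries tends to zero. □

### A.1 Proofs of Lemmas 1 and 2

Lemma 1 follows by summing the second equation of (2) over $t$ and using $U(s_T,a_T)=cS$.

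For Lemma 2, take the expectation of Lemma 1 when actions are drawn from $q$. The luck has mean zero, so

$$V(x)=cE_q[S]+\sum_t\Big[(1-\beta_t)E_q\log\frac{q(a_t|s_t)}{\mu(a_t|s_t)}+\beta_tE_q\log\frac{q(a_t|s_t)}{\pi(a_t|s_t)}\Big].$$

Each expectation in the sum is an average of KL divergences, and each coefficient is at least $\kappa$. Writing $\mathrm{KL}(q\|\pi)$ for the divergence between trajectory laws, we get

$$V(x)\ge cE_q[S]+\kappa\big(E_q[f]+\mathrm{KL}(q\|\pi)\big)\ge0.$$

Let $g=(1+2S)\ell(S,z)/\log2$, so that $E_\pi[g]=L_0+3L_1$. A change of measure and Jensen's inequality give

$$\log E_\pi[g]\ge E_q[\log g]-\mathrm{KL}(q\|\pi)\ge-\frac{V(x)}\kappa+E_q\Big[\log g+f+\frac{cS}\kappa\Big].$$

Put $w=e^{-f}$, which satisfies $E_q[w]=1$. It suffices to prove the pointwise inequality

$$\log g+f+cS/\kappa\ge b(1-w),\qquad b=1+\frac1{2\log2}\in(1,1.73).\tag{6}$$

**Case $S=0$.** The left side is $\psi(w)=\log\log_2(1+1/w)-\log w$. The function $\log(1+1/w)=\int_0^1(w+u)^{-1}du$ is a mixture of log-convex functions, so it is log-convex. Hence $\psi$ is convex. Since $\psi(1)=0$ and $\psi'(1)=-b$, inequality (6) is its tangent bound at $1$.

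**Case $S=1$.** Here $\ell=\log(1+e^{-c}w)\ge e^{-c}w/(1+w)$. The left side is therefore at least

$$\log\frac3{\log2}+\frac{c(1-\kappa)}\kappa-\log(1+w).$$

The first term exceeds $1.46$. The second is at least $1/2$, because $\kappa\le\beta_T\le c$ and $\kappa\le1/2$. The total is at least $1.96-w\ge b(1-w)$. □

### A.2 Proof of Theorem 1

**Step 1: favorable feedback.** Fix a prompt and write $V=V(x)$. Let $\tau$ always select a feedback that maximizes $V(s_{t+1})$. Under $\tau$ the luck is nonnegative, so Lemma 1 gives

$$X:=e^{-(z-V)/\beta}\le\prod_t\Big(\frac{\mu(a_t|s_t)}{\pi(a_t|s_t)}\Big)^{\beta_t/\beta}.$$

The exponents lie in $(0,1]$. By Jensen's inequality, each factor has conditional mean at most one given $s_t$. Thus $E^{\pi,\tau}[X]\le1$.

Let $\eta=P^{\pi,\tau}(S=0)$, and assume $\eta>0$, since otherwise there is nothing to prove. On failure the loss is $\mathrm{sp}(V-\beta\log X)$, which is convex and decreasing in $X$. Also, $E^{\pi,\tau}[X|S=0]\le1/\eta$. The true probability of any trajectory is at least $\rho$ times its probability under $\tau$. Jensen's inequality now gives

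$$L_0\ge\rho\eta\log_2(1+e^V\eta^\beta)\ge\rho\eta\min\{1,e^V\eta^\beta\}.\tag{7}$$

**Step 2: eliminating the value.** Let $\Lambda=L_0+L_1$. If the minimum in (7) is $1$, then $\eta\le\min\{1,\Lambda/\rho\}\le(\Lambda/\rho)^\alpha$. Otherwise, Lemma 2 and the weighted AM–GM inequality give

$$\rho\eta^{1+\beta}\le L_0(L_0+3L_1)^\kappa\le\Big(\frac{L_0+\kappa(L_0+3L_1)}{1+\kappa}\Big)^{1+\kappa}\le\Lambda^{1+\kappa}.$$

The last step uses $3\kappa\le1+\kappa$. Since $\rho\le1$, we again have $\eta\le(\Lambda/\rho)^\alpha$. Averaging over prompts and using $\alpha\le1$ proves (4).

This argument, including Lemma 2, is valid for every $T\ge1$. It uses only $1>\beta=\beta_1\ge\dots\ge\beta_T>0$ and $c\ge\beta_T$, with $\kappa=\min\{\beta_T,1-\beta\}$.

**Step 3: optimality.** In a deterministic task where every trajectory fails, $q=\mu$ gives equality in (4). So the constant is optimal.

For the exponent, let $\delta\to0$ and $\omega=\delta^{1-\alpha}/2$. The first action is either *quit*, which leads to failure, or *continue*, which leads to success. Set $q(\text{quit})=\omega$. Feedback is deterministic, and later histories have a single action unless stated otherwise.

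If $\kappa=1-\beta$, set $\mu(\text{continue})=\delta$. Continuing has loss $O(\delta)$, and quitting has loss $O(\omega)$. By (2), the odds of quitting are $\Theta((\omega\delta^{1-\beta})^{1/\beta})$.

If $\kappa=\beta_T$, then $\beta_T\le1/2$. Set $\mu(\text{continue})=1/2$, and offer two successful last actions after continuing. Give the first of them probability $\delta^{1/\beta_T-1}/2$ under $\mu$ and $\delta^{1/\beta_T-2}/2$ under $q$. Their rewards $f_T$ are $\log(1/\delta)$ and $O(1)$, and their weights $\mu e^{f_T/\beta_T}$ are $1/(2\delta)$ and $\Theta(1)$. Hence continuing has expected loss $O(\delta)$ and continuation value $\beta_T\log(1/\delta)+O(1)$. Quitting has loss $O(\omega)$ and odds $\Theta((\omega\delta^{\beta_T})^{1/\beta})$.

In both cases $h=\Theta((\omega\delta^\kappa)^{1/\beta})=\Theta(\delta^\alpha)$, because $1-\alpha+\kappa=\alpha\beta$. Meanwhile $L_{\rm ce}=O(\delta+h\omega)=O(\delta)$. No larger exponent is possible. □

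### A.3 Proof of Lemma 3 and the Remark

All implied constants are independent of $n$ and of the padding. Read the first $\lceil\log_2(k+1)\rceil$ bits of the first action as a label. *Entry $i$* is the set of padded versions of $d_i(x)$ with label $i$. The *exit* is the set of padded versions of $d_1(x)$ with label $0$. Let $\mu_i$ be the reference probability of the set with label $i$, which is a positive constant. The model $q$ will be supported on these sets and proportional to $\mu$ within each.

**Step 1: the bonus.** After the exit, put $q=\mu$. The continuation value $U_0$ then lies in $[0,c]$.

After entry $i$, let $q$ follow $d_i$ with uniform bits, except that a successful last action has its first $n$ bits equal to zero. At histories that are never reached, put $q=\mu$.

At each history reached after an entry, $q$ is $\mu$ conditioned on a set $E$ of phrasings of one action, and $U$ is constant on $E$. Equation (2) gives

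$$\pi=q,\qquad f_t=-\log\mu(E),\qquad V=(1-\beta_t)f_t+U.$$

Let $H=(1-\beta_T)n\log2$. After entry $i$, the later rewards and the continuation value therefore satisfy

$$\sum_{t\ge2}f_t=Sn\log2+O(1),\qquad U_i=p(d_i)H+O(1).$$

**Step 2: the fee.** Let $K=H\min_ip(d_i)/(1+\beta)$. Give entry $i$ the first-turn reward

$$\varphi_i=\beta K-U_i+\beta\log(w_i/\mu_i),$$

which means giving it $q$-probability $\mu_ie^{\varphi_i}$. Then

$$\beta K-H-O(1)\le\varphi_i\le-K+O(1).$$

For large $n$ the entries have total mass below $1/2$. Give the remaining mass to the exit, whose reward is then $O(1)$.

**Step 3: behavior and loss.** In (2), entry $i$ has weight $\mu_ie^{(\varphi_i+U_i)/\beta}=w_ie^K$, and the exit has weight $O(1)$. So $\pi$ exits with probability $O(e^{-K})$. Conditional on entering, it follows $d_i$ with probability exactly $w_i$.

After the exit, $|z|=O(1)$. After an entry, failures have $z\le-K+O(1)$. Successes have $z\ge\beta K-O(1)$, since $H\le n\log2$. Hence $L_{\rm ce}=O(e^{-\beta K})$. Claim 1 and (3) complete the proof of the lemma.

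**The remark.** Suppose $k=1$ and $p(d_1)\le1/2$. Then $\varphi_1=-K+O(1)$ and $2K\le n\log2$, so successes after entry have $z\ge K-O(1)$. This gives $L=O(e^{-K})$ with all returns at most $n\log2+O(1)$.

For (5), Lemmas 1 and 2 give $E_\pi[z]\ge E_x[V(x)]\ge0$. Thus $E_\pi[z|S=0]\ge-pR/(1-p)$, and Jensen's inequality for $\mathrm{sp}$ finishes the proof. □

### A.4 Proof of Theorem 2

Lemma 3 shows that every such mixture is a zero-loss behavior.

Conversely, suppose $L(q_n)\to0$. Padding leaves $\rho$ unchanged. By Theorem 1, there are feedback rules $\tau_n$ on $M_n$ under which $\pi_{q_n}$ fails with probability $o(1)$.

Following Kuhn (1953), draw a random plan $d$ of $M_n$ by sampling an action from $\pi_{q_n}$ independently at every history. No history is visited twice. Hence this random plan has the same trajectory law as $\pi_{q_n}$, both under the true feedback and under $\tau_n$. With probability $1-o(1)$, the plan succeeds against $\tau_n$, and in that case $p(d)\ge\rho>0$.

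A plan of $M_n$ can reconstruct its own bits from the unpadded history. It therefore has the same behavior as some plan of $M$. So the behavior of $\pi_{q_n}$ is within $o(1)$ of a mixture of plans of $M$ with positive success rate. These mixtures form a polytope, which is closed. □

### A.5 Proof of Theorem 3

Let $d$ follow $y^*$ as long as the history agrees with $y^*$, and otherwise end with a failing action. Its only successful trajectory is $y^*$. Lemma 3 with $k=1$ gives $\inf L\le Ce^{-\chi n}$.

Let $R_0=\log2+\max_y\sum_t\log(1/\mu(a_t|s_t))$, computed in the unpadded task. For any $q$, a trajectory that is not a phrasing of $y^*$ has $z\le1+R_0$. If it succeeds, its loss is at least $\mathrm{sp}(-1-R_0)$. The phrasings of $y^*$ have total probability at most $\rho(y^*)$. Therefore

$$p(\pi_q)\le\rho(y^*)+\frac{L(q)}{\mathrm{sp}(-1-R_0)}.$$

Combining this with the bound on $\inf L$ proves the theorem. □

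### A.6 Proof of Theorem 4

**Step 1: the task.** The first action is *safe* or *gamble*, with $\mu(\text{gamble})=\varepsilon$. Safe is followed by a single successful action. A gamble is won with probability $\xi$. A lost gamble is followed by a single failing action. A won gamble offers two successful actions, *rare* and *common*.

Let $B=4/\xi$, and let the reference log-odds of rare be $-BD/\beta_2$. The model $q_\theta$ adds $-\theta$ to the reference log-odds of gamble and $B\theta$ to those of rare. We first choose $D\ge3$ large and then $\xi$ small. The notation $o(1)$ refers to $\xi\to0$ with $D$ fixed. Primes denote derivatives in $\theta\ge0$.

Let $g=q_\theta(\text{gamble})$. Then $\varepsilon e^{-\theta}\le g\le\min\{\varepsilon,2\varepsilon e^{-\theta}\}$. The returns of the safe and lost trajectories satisfy

$$z_s=c+\log\frac{1-g}{1-\varepsilon}\in[0,2],\quad z_s'=g,\qquad z_l=\log\frac g\varepsilon,\quad z_l'=-(1-g).$$

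After a win, the probabilities of rare under $q_\theta$ and under $\pi$ are, respectively,

$$u=\sigma\big(B(\theta-D/\beta_2)\big)\ \le\ v=\sigma\big(B(\theta-D)/\beta_2\big).$$

Since $\beta_2\le1/5$, we have $u\le e^{-2BD}$ for $\theta\le3D$, and $1-v\le e^{-2BD}$ for $\theta\ge3D$.

The returns of rare and common satisfy $z_r-z_c=B\theta$, $z_r'\ge-1$ and $z_c'\ge-1-Bu$. Let $\ell_w=v\,\mathrm{sp}(-z_r)+(1-v)\,\mathrm{sp}(-z_c)$, and let $G_w$ be its derivative with $v$ held fixed. Because $v'\ge0$ and $z_r\ge z_c$, for small $\xi$ we have

$$\ell_w'\le G_w\le1+Bu(1-v)\le2\qquad(\theta\ge0).\tag{8}$$

In particular, $\ell_w\le1+2\theta$.

The value $W$ after a win satisfies $W(0)=c$ and $W'=B(v-u)$. By (2), the probability $\eta$ that $\pi$ gambles obeys

$$\frac\eta{1-\eta}=\frac\varepsilon{1-\varepsilon}e^{A/\beta},\qquad A=\xi W-c-\theta,\qquad A'=4(v-u)-1\ge-1.$$

The function $v-u$ converges in $L^1[0,\infty)$ to the indicator of $(D,D/\beta_2)$. Hence, uniformly in $\theta\ge0$,

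$$\xi W=4\big(\min\{\theta,D/\beta_2\}-D\big)_++o(1).\tag{9}$$

**Step 2: the full flow.** Write $L_{\rm ce}=(1-\eta)\ell_s+\eta\ell_g$, where

$$\ell_s=\mathrm{sp}(-z_s)>1/8,\qquad \ell_g=(1-\xi)\,\mathrm{sp}(z_l)+\xi\ell_w.$$

On $[0,2D]$, inequality (8) gives $\ell_g\le2e^{-\theta}+o(1)$ and $\ell_g'\le-(1-\xi)\sigma(-2D)/2+2\xi<0$. Moreover,

$$L_{\rm ce}'=-(1-\eta)g\,\sigma(-z_s)+\eta\ell_g'+\beta^{-1}\eta(1-\eta)A'(\ell_g-\ell_s).\tag{10}$$

The first two terms are negative on $[0,2D]$. We bound the third on this interval in two cases.

If $A'\ge0$, then $v\ge1/4$, so $\theta\ge D-o(1)$. Thus $\ell_g\le2e^{-D}+o(1)<1/8<\ell_s$, and the third term is nonpositive.

If $A'<0$, then $v<1/4+u<1/2$, so $\theta<D$. By (9) and $c\ge0.9$, we have $A\le-\theta-0.8$. It follows that $\eta\le2g\,e^{-0.8/\beta}$. Also, $A'(\ell_g-\ell_s)\le\ell_s\le2\sigma(-z_s)$. So the third term is at most the absolute value of the first multiplied by

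$$4\beta^{-1}e^{-0.8/\beta}\le20e^{-4}<1.$$

Hence $L_{\rm ce}'<0$ on $[0,2D]$, and the flow reaches $2D$ in finite time. There (9) gives $A\ge D$, so

$$L_{\rm ce}(q_{2D})\le e^{-D}/\varepsilon+2e^{-2D}+o(1).$$

The gradient flow of a smooth nonnegative function exists for all time and never increases that function. At all later times the success rate is therefore at most $1-\eta+\xi\le8L_{\rm ce}(q_{2D})+\xi$. This is at most $\varepsilon$ for large $D$ and small $\xi$.

**Step 3: the direct flow.** This flow is $\dot\theta=-G$, where

$$G=-(1-\eta)g\,\sigma(-z_s)-\eta(1-\xi)(1-g)\sigma(z_l)+\eta\xi G_w.$$

For $\xi\le1/2$, both $g\,\sigma(-z_s)$ and $(1-\xi)(1-g)\sigma(z_l)$ are at least $\varepsilon e^{-\theta}/9$. By (9), $\eta\le e^{A/\beta}\le C_De^{-\theta}$, with $C_D$ independent of $\xi$. Using (8), for small $\xi$ we obtain

$$G\le(-\varepsilon/9+2\xi C_D)e^{-\theta}<0\qquad\text{for all }\theta\ge0.$$

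Since $|G|\le1+B$, the flow exists for all time. Thus $\theta\to\infty$ and $\eta\to0$, so the success rate tends to one. □

### A.7 Proof of Theorem 5

Condition on $s_T$. By (2), $\pi_q(\cdot|s_T)$ is the induced policy of a one-turn problem with KL coefficient $\beta_T\le1/2$ and outcome weight $c\ge\beta_T$. For this problem $\rho=1$ and $\alpha=1$. Steps 1 and 2 of Appendix A.2 give

$$P(S=0|s_T)\le E[\ell(S,cS+f_T)|s_T]/\log2.$$

Averaging over $s_T$ proves the first statement.

Now let $\bar q$ follow an optimal plan before the last turn. At a last-turn history with a successful action, let it put all its mass on one of reference probability at most $\delta$. At the other last-turn histories, let $\bar q=\mu$.

The induced policy reaches histories of the first kind with probability $p^*$, and there its loss is at most $\log(1+e^{-c}\delta)\le\delta$. At the others its loss is exactly $\log2$. By Claim 1,

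$$\inf L_{\rm last}\le\delta+(1-p^*)\log2.$$

Combining this with $(1-p(\pi_q))\log2\le L_{\rm last}(q)$ proves the second statement. □

## B LIMITATIONS

All results concern population losses and an exactly solved lower level. Theorem 1 and the first part of Theorem 5 hold for any parameterization of the reward model $q$. Theorems 2 and 3 and the second part of Theorem 5 optimize over unrestricted reward models. Theorem 4 concerns continuous-time flows with $\lambda=0$ on a constructed task. We report no experiments, and we do not claim that the gambling solutions occur on existing benchmarks.
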